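# Optimal-Dimension and Size-Invariant Universality for Neural Agglomerative Tree Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

NN-linkage is a neural model for hierarchical clustering that stores an embedding for every candidate merge. Nerem, Singh, Ward, and Wang proved that it approximates every continuous linkage score on $N$ points in $\mathbb R^p$. Their embeddings have dimension doubly exponential in $N$, and the network changes with $N$. We strengthen this theorem in both respects. First, dimension $\lfloor(3p-1)/2\rfloor N+p+3$ suffices. A topological lower bound matches this up to $O(\log N)$ when $p=1$ or $p=2^r+1$, and asymptotically within a factor $3/2$ for every $p$. On the line, in the plane, and in space, the optimal dimensions are therefore asymptotic to $N$, $2N$, and $4N$. Second, we prove a universality theorem in which one ReLU model serves all input sizes. It applies under a uniform continuity condition that is automatic at any fixed size and is satisfied by single, complete, average, centroid, and median linkage. For Lipschitz scores of two clusters, the optimal dimension at accuracy $\varepsilon$ is $\Theta(\varepsilon^{-p})$.

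## 1 Introduction

A classical linkage algorithm keeps one number for each pair of clusters and uses the same update at every input size. A learned merge rule is more flexible, but it remains useful only if its state is small and its accuracy survives on large inputs.

NN-linkage (Nerem et al., 2026) learns such a rule by turning the recurrence of Lance and Williams (1967) into a neural update on vectors in $\mathbb R^d$. The main theorem of that paper is universality at a fixed input size $N$. Its proof encodes trees of height $h$ with $r_h$ coordinates, where $r_0=p+1$ and $r_{h+1}=1+r_h(r_h+3)/2$. This gives $d>3^{2^{N-2}}$. For the 20-point planar instances used there for clock-tree training, the dimension exceeds $10^{125000}$. Across all sizes, the paper guarantees only symmetric recurrences with constant coefficients, which leaves out average linkage.

**Our Contribution.** We determine how much state universality requires, without changing the architecture. A dimension linear in $N$ suffices, and for 20 planar points our bound is $d=45$. The leading constant is optimal for $p=1,2,3,5,9,17,\dots$. A linear lower bound holds even if the model need only return the correct tree.

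We then remove the restriction to a fixed size. Our lower bound shows that continuity alone cannot suffice for this. Under a uniform continuity condition, however, one model approximates the score on all inputs. The theorem of Nerem et al., including its transformer case, is a special case. For Lipschitz scores we also find the optimal order of $d$ as a function of the accuracy.

**Related Work.** The closest work is Nerem et al. (2026), and we know of no later improvement to their theorem. We reuse their observation that a cluster's code can be recovered by adding two merge embeddings and subtracting a third.

Hammer (2000) showed that recursive networks on real-labeled trees need growing state for uniform approximation. Wagstaff et al. (2022) and Syed et al. (2026) prove dimension lower bounds for set networks. Our use of the Borsuk–Ulam theorem follows this line of work. General invariant embeddings have dimension $2pN+1$ (Dym and Gortler, 2025; Amir et al., 2023). Ours have a smaller leading constant and can be updated within NN-linkage. They use the polynomial multiplication of Hopf (1940). The matching obstruction for one pair of points is the classical one for projective spaces, in the symmetric-square form studied by González (2017). We combine many copies of it, in the spirit of the join lemma of Bestvina et al. (2002).

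Universality across sizes is known for set pooling under the Wasserstein and Hausdorff metrics (Bueno and Hylton, 2021), and for nested measures of fixed depth (Pevný and Kovařík, 2019). Yao et al. (2026) give a general Stone–Weierstrass approach, which we follow. In our setting the same network is composed an unbounded number of times, so errors must not accumulate. We keep exact sums and normalize them using the idea of Rosenbluth et al. (2023) for approximating means by ReLU networks.

## 2 Model

**Preliminaries.** Input points lie in a compact set $\mathcal K$, rescaled to lie in $Q=[-1,1]^p$. Points may repeat. A *tree* $\tau$ is a full binary rooted tree with unordered children and $|\tau|$ leaves labeled by points. Its *shape* is obtained by forgetting the labels. A *cherry* is a subtree with two leaves. We write $\mathrm{Sym}^2Y$ for the space of unordered pairs in $Y$, with repetition allowed.

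An agglomerative algorithm holds a tree $\tau_A$ for each current cluster $A$ and merges a pair of highest score. A *score* is a symmetric function $s(\tau_A,\tau_B)$, which we also regard as a function of the merged tree $\{\tau_A,\tau_B\}$. It is *continuous* if it is continuous in the labels for each shape. A *global* score $s^X$ may also depend on the input multiset $X$.

**NN-linkage.** Given leaf embeddings $h_i$, the model computes merge embeddings in $\mathbb R^d$ by

$$\psi_{\{x_i\},\{x_j\}}=\mathrm{MLP}_{\rm init}\big([h_i+h_j,\ |h_i-h_j|]\big),$$

$$\psi_{A\cup B,C}=\mathrm{MLP}_{\rm update}\big([\psi_{A,C}+\psi_{B,C},\ |\psi_{A,C}-\psi_{B,C}|,\ \psi_{A,B}]\big).$$

Its score is $w^\top\psi_{A,B}$. All multilayer perceptrons (MLPs) are ReLU networks of arbitrary finite width and depth. A *pointwise* model has $h_i=\mathrm{MLP}(x_i)$. From a *transformer* model we need only one uniform-attention layer,

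$$h_i=\mathrm{MLP}\Big(x_i,\ \tfrac1{|X|}\textstyle\sum_j\mathrm{MLP}'(x_j)\Big).$$

A model *$\varepsilon$-approximates $s$ at size $N$* if $|w^\top\psi_{A,B}-s(\tau_A,\tau_B)|\le\varepsilon$ for every $X\in\mathcal K^N$, every sequence of merges, and every pair of current clusters. This is the guarantee proved by Nerem et al.

**Expressivity at a Fixed Size.** All proofs are in App. A. Our upper and lower bounds use the constants

$$\kappa_p=\Big\lfloor\frac{3p-1}{2}\Big\rfloor,\qquad
\lambda_p=\begin{cases}p,&p\le2,\\[2pt] \big(p+2^{\lceil\log_2p\rceil}+1\big)/2,&p\ge3.\end{cases}$$

**Theorem 1 (Linear-dimension linkage universality).** *Let $N\ge2$ and $\varepsilon>0$. Every continuous score is $\varepsilon$-approximated at size $N$ by a pointwise model with*

$$d=\kappa_pN+p+3.$$

*Every continuous global score is $\varepsilon$-approximated at size $N$ by a transformer model with $d=(\kappa_p+2p)N+p+4$.*

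The saving comes from the merge history. The embedding need not be invariant under every tree isomorphism, because the model can order two subtrees by size and break ties by which was formed later. Only the two leaves of a cherry cannot be told apart. We therefore encode cherries symmetrically and concatenate everything else, in a layout that can be decoded from a sum of two embeddings.

**Theorem 2 (Dimension lower bound).** *Let $\mathcal K=Q$ and $b=\lceil\log_2(16p^3N)\rceil$. There is a continuous score with values in $[-1,1]$ such that every pointwise model that $\varepsilon$-approximates it at size $N$, for some $\varepsilon<1$, has*

$$d\ge\lambda_p(N-3b-5).$$

*With any continuous permutation-equivariant encoder, the same bound holds for $2d$.*

Below this dimension, no model has smaller worst-case error than the zero score. The difficulty is that information about a cluster $A$ can be spread over all the embeddings $\psi_{A,C}$. We force these to coincide by placing the remaining points at one location. The order in which those points later merge selects which feature of $A$ the model must report.

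**Corollary 3 (Optimal dimension).** *Let $d^*(N,p)$ be the least $d$ for which pointwise models approximate every continuous score on $Q$ arbitrarily well at size $N$. For fixed $p=1$ or $p=2^r+1$ with $r\ge0$,*

$$d^*(N,p)=\kappa_pN+O(\log N).$$

*For every $p$, we have $p\le\lambda_p\le\kappa_p<3p/2$. Moreover, some continuous score with values in $[-1,1]$ is not $\varepsilon$-approximated at all sizes by any one model, for any $\varepsilon<1$.*

Thm. 2 uses merge sequences that the model might not choose itself. Linear growth is also necessary along the model's own run.

**Proposition 4 (Lower bound for tree recovery).** *Fix $p$ and let $\mathcal K=Q$. For each $N$ there are a continuous score and a set of $N$-point inputs on which its linkage algorithm has a unique output, up to exchanging identical points, with the following property. Every pointwise model that returns these outputs, breaking ties by a fixed rule on point indices, has $d\ge pN/4-O(\sqrt N)$.*

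**Expressivity Across Sizes.** By Cor. 3, a guarantee for all sizes needs a way to compare trees of different sizes. Give $Q$ the maximum norm. For a compact metric space $Y$, let $\mathcal P(Y)$ be its probability measures under the Wasserstein distance $W_1$. Let $\mathcal H(Y)$ be its nonempty compact subsets under the Hausdorff distance. Products carry the maximum metric, and $\mathrm{Sym}^2Y$ carries the quotient metric. All these spaces are compact.

The *profile* $[y_1,\dots,y_k]\in\mathcal P(Y)\times\mathcal H(Y)$ of a list consists of its empirical measure and its set of values. Let $\nu_\tau$ put mass $2^{-\text{depth}}$ on each leaf of $\tau$. Define the *views* of $\tau$ by

$$v_0(\tau)=\big(1/|\tau|,\ [\text{leaves of }\tau],\ \nu_\tau\big),$$

$$v_{L+1}(\tau)=\Big(v_L(\tau),\ \big\{(|\tau_i|/|\tau|,\ v_L(\tau_i))\big\}_{i=1,2},\ [v_L(\tau')]_{\tau'}\Big).$$

Here $\tau_1,\tau_2$ are the children of $\tau$, a leaf counts as both of its own children, and $\tau'$ runs over the subtrees rooted at the $2|\tau|-1$ nodes. Each $v_L$ takes values in a compact metric space $Y_L$ that does not depend on the size of the tree.

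A score is *size-stable* if for each $\varepsilon>0$ there are $L$ and $\delta>0$ such that

$$\operatorname{dist}\big(v_L(\tau),v_L(\tau')\big)<\delta\quad\Longrightarrow\quad|s(\tau)-s(\tau')|\le\varepsilon.$$

For a global score, replace $v_L(\tau)$ by $(v_L(\tau),\mu_X)$, where $\mu_X$ is the empirical measure of $X$.

**Theorem 5 (Size-invariant linkage universality).** *For every size-stable score and every $\varepsilon>0$, one pointwise model $\varepsilon$-approximates it at **all input sizes**. The same holds for size-stable global scores and transformer models. If the score is defined only on some set of trees, or of pairs $(\tau,X)$, the conclusion holds on that set.*

The model keeps counts, sums, and maxima exactly. Approximation enters at a bounded number of stages, and the error of each stage is independent of the height of the tree.

**Corollary 6 (Size-stable scores).** *Thm. 5 applies to:*

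1. *every continuous score or continuous global score restricted to inputs of size $N$;*
2. *single, complete, average, centroid, weighted-average (WPGMA), and median linkage;*
3. *the Hausdorff and Wasserstein distances between the two clusters, and the sum-of-diameters cost of the merged tree divided by its number of leaves;*
4. *robust single linkage, with edge weights $\max\{r(x,\mu_X),r(y,\mu_X),\|x-y\|\}$, for any radius $r$ continuous on $Q\times\mathcal P(Q)$.*

Item 1 recovers the theorem of Nerem et al. For a quantitative statement, call a score *Lipschitz* if it depends only on the two multisets of points and is 1-Lipschitz in the profile of each.

**Theorem 7 (Optimal size-invariant dimension).** *Fix $p$ and let $\mathcal K=Q$. The least $d$ such that each Lipschitz score is $\varepsilon$-approximated at all sizes by some pointwise model of dimension $d$ is $\Theta(\varepsilon^{-p})$ as $\varepsilon\to0$.*

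## 3 Conclusion

Universality of NN-linkage requires merge embeddings of linear dimension, and this dimension is enough. For size-stable scores, the whole network can be chosen independently of the input size.

Several questions remain. We do not determine the leading constant when $\lambda_p<\kappa_p$. The first such case is $p=4$, where our bounds are $4.5$ and $5$. Size-stability is a sufficient condition, and it excludes unbounded scores such as Ward's. Finally, our bounds concern the embedding dimension under exact arithmetic. They do not control the hidden widths or show that training finds these models.

## A Proofs

### Proof of Thm. 1

Write $\kappa=\kappa_p$. We use the following *factorization fact*. Let $P,G$ be continuous maps from a compact metric space to Euclidean spaces, with $G$ constant on the fibers of $P$. Then $G=F\circ P$ for a continuous $F$ defined on the whole Euclidean space. Indeed, $P$ is a quotient map onto its compact image, and Tietze's theorem extends the induced map.

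**Encoding cherries.** View $x\in\mathbb R^p$ as a polynomial, with $p$ real coefficients if $p$ is odd and $p/2$ complex coefficients if $p$ is even. Its square has $2p-1$ or $2p-2$ real coordinates, respectively. Thus $h(x)=(x,x^2)$ lies in $\mathbb R^{2\kappa}$. The sum $h(x)+h(y)$ gives $x+y$ and

$$(x-y)^2=2(x^2+y^2)-(x+y)^2.$$

A polynomial is determined up to sign by its square, so this sum determines $\{x,y\}$.

**Encoding oriented trees.** Every leaf is an *oriented tree*. For oriented trees $u,v$, define another oriented tree

$$u\vee v=\begin{cases}\text{the unordered pair }\{u,v\},&\text{if both are leaves},\\ \text{the ordered pair }(u,v),&\text{otherwise, if }|u|\ge|v|,\\ \text{the ordered pair }(v,u),&\text{if }|u|<|v|.\end{cases}$$

There are finitely many oriented shapes with at most $N$ leaves. Number them, and let $\iota(u)$ be the number of the shape of $u$. The oriented trees of one shape form a product of copies of $\mathcal K$ and $\mathrm{Sym}^2\mathcal K$, which is compact.

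Define a code $c(u)\in\mathbb R^{\kappa|u|}$ recursively. A leaf is padded with zeros to length $\kappa\ge p$. A cherry $\{x,y\}$ has code $h(x)+h(y)$. An ordered pair has the concatenation of its children's codes. Then $\iota(u)$ and $c(u)$ determine $u$.

Let $\bar c(u)$ be $c(u)$ padded with trailing zeros to length $\kappa N$, and let $J$ reverse the order of these $\kappa N$ coordinates. Put $y(\omega)=\bar c(\omega)$ for a cherry, and

$$y(\omega)=\bar c(u')+J\bar c(v')\qquad\text{for }\omega=(u',v').$$

Let $m(\omega)$ be the sum of the leaf labels. For $\omega=u\vee v$ with at most $N$ leaves, define

$$e(\omega)=\big(y(\omega),\ \iota(\omega),\ \iota(u)+\iota(v),\ m(\omega),\ s(\omega)\big)\in\mathbb R^{\kappa N+p+3},$$

where $s$ ignores the orientation. The map $e$ is continuous. It is injective because the two codes in $y(\omega)$ occupy disjoint coordinates, whose positions are determined by $\iota(\omega)$.

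**Constructing the update.** Let $|u|+|v|+|t|\le N$. Choose any $\omega_{uv}\in\{u\vee v,\,v\vee u\}$, and choose $\omega_{ut},\omega_{vt}$ in the same way. We claim that

$$e(\omega_{uv})\quad\text{and}\quad e(\omega_{ut})+e(\omega_{vt})\tag{1}$$

determine $t$.

The first vector determines $\{u,v\}$. The second contains $\iota(u)+\iota(v)+2\iota(t)$ and $m(u)+m(v)+2m(t)$. So we know the shape of $t$ and the vector $m(t)$. This proves the claim if $t$ is a leaf. Otherwise neither $\omega_{ut}$ nor $\omega_{vt}$ is a cherry. Put $Y=y(\omega_{ut})+y(\omega_{vt})$.

- If $|t|>N/2$, then $t$ comes first in both ordered pairs. The first $\kappa|t|$ coordinates of $Y$ are $2c(t)$.
- If $|t|\le N/2$, then $(I+J)J=I+J$ gives, for either order of each pair,
$$(I+J)\big(Y-\bar c(u)-\bar c(v)\big)=2\bar c(t)+2J\bar c(t).$$
The two terms on the right occupy disjoint coordinates, so the first $\kappa|t|$ coordinates are $2c(t)$.

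This proves the claim. The tuples under consideration form a compact space, so the factorization fact gives a continuous update taking (1) to $e(\omega_{uv}\vee t)$. It also gives a continuous initializer taking $h(x)+h(y)$ to $e(\{x,y\})$.

Run the recurrence with these exact maps. By induction on merges, each current cluster $A$ has an orientation $\omega_A$ of $\tau_A$ such that

$$\psi_{A,B}\in\{e(\omega_A\vee\omega_B),\ e(\omega_B\vee\omega_A)\}.$$

For the inductive step, take $\omega_{A\cup B}$ to be the oriented tree encoded by $\psi_{A,B}$. The last coordinate of every embedding is therefore the exact score, and $w$ selects it.

Now replace $h$, the initializer, and the update by MLPs that are $\delta$-close on the unit neighborhoods of their compact sets of exact inputs. There are at most $N-1$ merges. By uniform continuity and induction, the error tends to zero with $\delta$, uniformly over inputs and merge sequences.

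**Global context.** There is a continuous $\gamma:\mathbb R^p\to\mathbb R^{2pN+1}$ such that $\Gamma(X)=\sum_i\gamma(x_i)$ is injective on $N$-point multisets (Amir et al., 2023). Append $\Gamma(X)$ to each leaf embedding and to $e$, and replace $s(\omega)$ by $s^X(\omega)$. The vectors in (1) now determine $X$ as well. The argument above applies to the compact space of tuples whose leaves form a submultiset of $X$. Uniform attention approximates the required encoder. ∎

### Proof of Thm. 2

Set $\eta=1/(4p)$. The map

$$\phi(\{x,y\})=\Big(\frac{x+y}2,\ \frac{(x-y)(x-y)^\top}4\Big)\in[-1,1]^{p+p^2}$$

is continuous and injective on the compact space $\mathrm{Sym}^2Q$, so it is a homeomorphism onto its image.

**Lemma 8 (Colliding cherries).** *Let $c\ge1$, $k<2\lambda_pc$, and let $f:(\mathrm{Sym}^2Q)^c\to\mathbb R^k$ be continuous. There are $\xi,\xi'$ with $f(\xi)=f(\xi')$ and $\|\phi(\xi_i)-\phi(\xi_i')\|_\infty\ge\eta$ for some $i$.*

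*Proof.* First let $p\le2$. For $z=(m_i,a_i)_{i\le c}\in\mathbb R^{2pc}$ with $\|z\|_\infty=\eta$, put $g(z)_i=\{m_i\pm(e_1/2+a_i)\}$, where $e_1$ is the first standard basis vector. These points lie in $Q$. The Borsuk–Ulam theorem gives $z$ with $f(g(z))=f(g(-z))$. The difference

$$\phi(g(z)_i)-\phi(g(-z)_i)=(2m_i,\ e_1a_i^\top+a_ie_1^\top)$$

has an entry of magnitude at least $\eta$ for some $i$.

Now let $p\ge3$. Let $\ell\ge2$ be the largest power of two strictly below $p$, so that $2\lambda_p=p+2\ell+1$. Define

$$V=\big\{(ab^\top+ba^\top)/2:\ a,b\in\mathbb R^{\ell+1}\big\}.$$

Equivalently, $V$ is the closed cone of symmetric matrices with at most one positive and at most one negative eigenvalue, counted with multiplicity. Its rank-two part is open in $V$ and is a manifold of dimension $2\ell+1$. The remainder has dimension $\ell+1$, hence codimension at least two. Put

$$\Sigma=\{z\in(\mathbb R^p\times V)^c:\ \|z\|_\infty=\eta\},\qquad D=2\lambda_pc,$$

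with the norm taken entrywise. We show that every continuous odd map $\Sigma\to\mathbb R^k$ has a zero.

The quotient $\Sigma/\pm$ is a compact semialgebraic set, so it can be triangulated. It is a $(D-1)$-manifold outside a closed set of codimension at least two. Hence each $(D-2)$-simplex lies in exactly two $(D-1)$-simplices. The sum $Z$ of the $(D-1)$-simplices is therefore a cycle modulo 2.

Summing antidiagonals is a linear map that sends $(ab^\top+ba^\top)/2$ to the polynomial product $ab\in\mathbb R^{2\ell+1}$. On $V$ it vanishes only at zero. Applying it to each $V$ factor and normalizing gives an odd map $\Sigma\to S^{D-1}$, which induces

$$\pi:\Sigma/\pm\ \longrightarrow\ \mathbb{RP}^{D-1}.$$

A polynomial with $2\ell$ distinct real roots has exactly $\frac12\binom{2\ell}{\ell}$ preimages in $V$, one for each unordered split of its roots into halves. Different splits give different matrices, because the quadratic form $(a^\top x)(b^\top x)$ determines its linear factors up to order and scale. These preimages have rank two and vary continuously with the polynomial. Their number is odd because $\ell$ is a power of two.

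Thus $\pi$ is a covering with an odd number of sheets over a nonempty open set. Counting local degrees gives $\pi_*[Z]=[\mathbb{RP}^{D-1}]$ modulo 2. Let $\alpha\in H^1(\Sigma/\pm;\mathbb F_2)$ be the class of the double cover $\Sigma\to\Sigma/\pm$. It is the pullback under $\pi$ of the generator of $H^1(\mathbb{RP}^{D-1};\mathbb F_2)$, so $\alpha^{D-1}\ne0$. A nowhere-zero odd map $\Sigma\to\mathbb R^k$ would make $\alpha$ a pullback from $\mathbb{RP}^{k-1}$ and force $\alpha^k=0$. This is impossible because $k\le D-1$.

For $z=(m_i,M_i)_{i\le c}\in\Sigma$, pad $M_i$ with zeros to size $p\times p$. Write its positive part as $(M_i)_+=u_iu_i^\top$, and set $g(z)_i=\{m_i\pm u_i\}$. These points lie in $Q$ because $\|u_i\|_2^2\le p\eta=1/4$. The map $g$ is continuous because $\phi(g(z)_i)=(m_i,(M_i)_+)$ is continuous. So the odd map $f(g(z))-f(g(-z))$ has a zero. At this zero,

$$\phi(g(z)_i)-\phi(g(-z)_i)=(2m_i,M_i)$$

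has an entry of magnitude at least $\eta$ for some $i$. ∎

**Constructing the score.** We may assume $N-3b-5>0$. Put $c=\lfloor(N-3b-4)/2\rfloor\ge1$. To *attach* one tree to another means to give them a new common root.

The *data shape* starts from one leaf and has $c$ cherries attached in turn. Its cherries lie at distinct depths, so each tree of this shape determines a tuple $\xi\in(\mathrm{Sym}^2Q)^c$.

A *query shape* starts from the three-leaf tree. In each of $b$ rounds, we attach either a leaf and then a cherry, or a cherry and then a leaf. The previous tree is always the larger child, so this gives $2^b$ distinct shapes with $3b+3$ leaves. A query shape has at least two leaves outside cherries, whereas a data shape has one. The two kinds never coincide.

Split $[-1,1]$ into $16p$ intervals of length $\eta/2$. For each interval, take the continuous ramp that is $-1$ to its left, $1$ to its right, and affine on it. A *test* applies one ramp to one coordinate of one $\phi(\xi_i)$. The number of tests is

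$$16pc(p+p^2)\le16p^3N\le2^b.$$

Assign each test $T_j$ its own query shape. Define $s=T_j(\xi)$ on pairs consisting of a data tree with cherries $\xi$ and a tree of the $j$th query shape. On all other pairs, set $s=0$. This is a continuous score with values in $[-1,1]$.

**Bounding the dimension.** Take the input consisting of the $2c$ points of $\xi$ and $N-2c$ copies of $0$. Build a data tree on a cluster $A$ by a fixed merge sequence, using $0$ as its initial leaf. At least $3b+3$ singletons remain, all at $0$.

All embeddings between $A$ and these singletons are equal. Call their common value $f(\xi)$. Swapping the two points of a cherry preserves the merge sequence, so by equivariance $f$ is a well-defined continuous map on $(\mathrm{Sym}^2Q)^c$. The embeddings among the remaining singletons also have a common value. For a pointwise model, this value does not depend on $\xi$.

Suppose $d<2\lambda_pc$. Lem. 8 gives $\xi,\xi'$ with $f(\xi)=f(\xi')$ and with two corresponding coordinates of $\phi$ at least $\eta$ apart. One of our intervals lies between these coordinates, so $|T_j(\xi)-T_j(\xi')|=2$ for some $j$. Build the $j$th query shape from the remaining points, in the same way on both inputs. The model gives it the same score against $A$ in both runs, so it errs by at least $1$ in one of them. Hence

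$$d\ge2\lambda_pc\ge\lambda_p(N-3b-5).$$

An equivariant encoder also gives identical points identical embeddings. In that case, include the common embedding between the singletons in $f$, which then takes values in $\mathbb R^{2d}$. ∎

### Proof of Cor. 3

For $p\ge3$ we have $p\le2^{\lceil\log_2p\rceil}\le2p-2$, with equality on the right when $p=2^r+1$. For even $p\ge4$ the upper bound improves to $2p-4$. Also $\lambda_p=\kappa_p=p$ for $p\le2$. The first two claims now follow from Thms. 1 and 2.

For the last claim, choose sizes $N_1<N_2<\cdots$ that give distinct values of $c$ in the preceding proof. The corresponding scores are supported on disjoint sets of shapes. Their sum is continuous, takes values in $[-1,1]$, and inherits each of the lower bounds. These bounds tend to infinity. ∎

### Proof of Prop. 4

Let $\ell=\lceil\sqrt{pN}\rceil$ and $m=N-2\ell-2$. We may assume $m\ge2$. Choose disjoint closed cubes $R_1,\dots,R_m\subset Q$ and four distinct points $q_1,\dots,q_4\in Q$ outside them. Identify $\prod_iR_i$ with $[-1,1]^{pm}$, and assign each coordinate $j\le pm$ its own pair $(k_1,k_2)\in\{1,\dots,\ell\}^2$.

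For $a\in[-1,1]^{pm}$ with $|a_j|=1$, the input $X(a,j)$ lists the $m$ points of $a$, then $k_1$ copies of $q_1$, $k_2$ copies of $q_2$, $2\ell+1-k_1-k_2$ copies of $q_3$, and one copy of $q_4$.

Give $R_1,\dots,R_m,q_1,\dots,q_4$ the ranks $m+4,m+3,\dots,1$. Two singletons score $1$ if they lie in $R_1$ and $R_2$, and $0$ otherwise. A non-singleton tree $\tau$ and a singleton $y$ score the rank of $y$. When $y=q_4$ and $|\tau|=N-2$, we add $1-a_j$ to this score, reading $a$ and $j$ from the leaves of $\tau$.

The linkage algorithm then absorbs the points one at a time in the listed order, except that it swaps the last two when $a_j=-1$. The score is continuous on the compact set of candidate pairs in these runs, so it extends to all pairs by Tietze's theorem.

Every internal node of the output has a leaf child, so the output forces the merge order. A successful model must first build the cluster $A(a)$ of the $m$ points of $a$. If $4d<pm$, Borsuk–Ulam gives $a$ with $\|a\|_\infty=1$ such that $(\psi_{A(a),\{q_i\}})_{i\le4}$ is the same for $a$ and $-a$. Choose $j$ with $|a_j|=1$. After $m-1$ merges, the runs on $X(a,j)$ and $X(-a,j)$ have identical embeddings and continue identically. One of their outputs is therefore wrong. Hence $d\ge pm/4$. ∎

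### Proof of Thm. 5

Call a map *PL* if it is continuous and piecewise affine with finitely many pieces. Every PL map between Euclidean spaces is computed exactly by a ReLU MLP (Arora et al., 2018).

A *PL recursion* is a map $z$ from trees labeled in $Q$ to $\mathbb R^q$ of the form

$$z(x)=g(x),\qquad z(\{\tau_1,\tau_2\})=F(z(\tau_1),z(\tau_2)),$$

where $g$ and $F$ are PL and $F$ is symmetric. Call its coordinates *realizable* functions. Recursions can be run in parallel. We can also append any coordinate that is PL at leaves and is a symmetric PL function of the children's enlarged states elsewhere. In particular, PL functions of realizable functions are realizable.

**Simulating a recursion.** We show that a pointwise model with $d=2q$ maintains, exactly and at all sizes,

$$\psi_{A,B}=\big(z(\tau_A)+z(\tau_B),\ z(\{\tau_A,\tau_B\})\big).\tag{2}$$

The first block of $(\psi_{A,C}+\psi_{B,C}-\psi_{A,B})/2$ is $z(\tau_C)$. The second block of $\psi_{A,B}$ is $z(\tau_{A\cup B})$. So $\psi_{A\cup B,C}$ is a PL function of the update's inputs.

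For initialization, take the linear encoder $h(x)=(x_i+x_j)_{i\le j\le p}$, where subscripts denote coordinates. The features $P(x,y)=[h(x)+h(y),|h(x)-h(y)|]$ determine $x+y$. For $u=x-y$ they also determine every $|u_i+u_j|$, including $i=j$, and hence $uu^\top$. They therefore determine $\{x,y\}$.

Let $G(x,y)$ be the symmetric PL map prescribed by (2) for singletons. The set $(P,G)(Q^2)$ is a compact polyhedron and is the graph of a function on $P(Q^2)$. That function is thus PL. It extends to the whole space by triangulating a large surrounding cube compatibly and assigning zero to the additional vertices outside $P(Q^2)$. This extension is the initializer.

**Dividing by counts.** For an integer $m\ge1$, define the PL function

$$D_m(a,n)=\frac1m\sum_{j=0}^{m-1}\min\{1,\max\{0,\ ma-jn\}\}.$$

Let $n\ge1$, $0\le a\le n$, and $t=ma/n$. The $j$th term is $1$ if $j\le t-1$ and $0$ if $j\ge t$. The sum therefore lies between $\lfloor t\rfloor$ and $\lceil t\rceil$, so

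$$|D_m(a,n)-a/n|\le1/m.\tag{3}$$

**Approximating functions of views.** Let $\mathcal A$ be the set of bounded functions that are uniform limits, over all trees, of realizable functions. Continuous functions on a box are uniform limits of PL functions. Hence any continuous function of finitely many members of $\mathcal A$ lies in $\mathcal A$. In particular, $\mathcal A$ is a uniformly closed algebra containing the constants.

We prove by induction on $L$ that

$$\Phi\circ v_L\in\mathcal A\qquad\text{for every continuous }\Phi:Y_L\to\mathbb R.\tag{4}$$

The functions $\Phi$ with this property form a closed algebra containing the constants. By Stone–Weierstrass, it suffices to show that they separate points of $Y_L$.

For $L=0$, let $\chi:Q\to[0,1]$ be PL. The sum of $\chi$ over the leaves, its maximum over the leaves, and $\int\chi\,d\nu_\tau$ are realizable. Their updates are addition, maximum, and averaging. The count $|\tau|$ is also realizable. By (3), both $1/|\tau|$ and the mean of $\chi$ over the leaves lie in $\mathcal A$. As $\chi$ varies, these functions separate points of $Y_0$.

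Assume (4) for $L$. Let $\chi:Y_L\to[0,1]$ be continuous and put $f=\chi\circ v_L$. Given $\delta>0$, choose a realizable $\tilde f$ within $\delta$ of $f$, clipped to $[0,1]$. The sum and maximum of $\tilde f$ over all rooted subtrees are realizable. Replacing $f$ by $\tilde f$ changes a mean or a maximum by at most $\delta$. Using (3) with $n=2|\tau|-1$, we see that the mean and maximum of $f$ over rooted subtrees lie in $\mathcal A$. These functions separate points of the last factor of $Y_{L+1}$.

For continuous $\Theta:[0,1]^2\to\mathbb R$, consider

$$\sum_{i=1}^2\Theta\big(|\tau_i|/|\tau|,\ f(\tau_i)\big).$$

It is uniformly approximated by the realizable functions $\sum_i\tilde\Theta\big(D_m(|\tau_i|,|\tau|),\tilde f(\tau_i)\big)$, with $\tilde\Theta$ PL. Products $\theta(t)\chi(y)$ span a dense subspace of $C([0,1]\times Y_L)$, so these sums separate points of $\mathrm{Sym}^2([0,1]\times Y_L)$. The induction hypothesis handles the first factor of $Y_{L+1}$. This proves (4).

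**Approximating the score.** Suppose $v$ maps the domain of $s$ into a compact metric space, and that $\operatorname{dist}(v(\tau),v(\tau'))<\delta$ implies $|s(\tau)-s(\tau')|\le\varepsilon$. Choose finitely many $\tau^j$ whose images are $\delta/2$-dense in the image of $v$. Put

$$\beta_j(y)=\max\{0,\ \delta-\operatorname{dist}(y,v(\tau^j))\},\qquad
\Phi=\frac{\sum_js(\tau^j)\beta_j}{\max\{\delta/2,\ \sum_j\beta_j\}}.\tag{5}$$

The function $\Phi$ is continuous. Its value at $v(\tau)$ is a convex combination of numbers within $\varepsilon$ of $s(\tau)$, so $|s-\Phi\circ v|\le\varepsilon$.

For a size-stable score, apply this with $v=v_L$. By (4), some realizable function is within $2\varepsilon$ of $s$ on its whole domain. By (2), one model computes this function at every size. Since $\varepsilon$ was arbitrary, the pointwise case follows.

**Global context.** Apply (5) on $Y_L\times\mathcal P(Q)$. By Stone–Weierstrass, $\Phi$ is uniformly approximated by polynomials in continuous functions on $Y_L$ and integrals $\int\chi\,d\mu_X$ with $\chi$ PL. By (4), $s^X(\tau)$ is then uniformly approximated by $R(z(\tau),\Gamma(X))$, where $z$ is a PL recursion, $R$ is PL, and $\Gamma(X)$ is a finite vector of such integrals. Uniform attention appends $\Gamma(X)$ exactly to each leaf embedding. The model copies it into each merge embedding (2), and stores $R(z(\{\tau_A,\tau_B\}),\Gamma(X))$ in one further coordinate. ∎

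### Proof of Cor. 6

The view $v_0$ shows whether a tree is a leaf and, if so, gives its label. By induction, $v_L$ is injective on trees of height at most $L$. Thus $v_N$ is a continuous injection on the compact space of trees with at most $N$ leaves. Its inverse is uniformly continuous, which gives item 1. For global scores, apply the same argument to $(v_N,\mu_X)$ with $|X|=N$.

Each remaining score is a continuous function on $Y_1$ or $Y_1\times\mathcal P(Q)$, and so is uniformly continuous. Single and complete linkage and the Hausdorff distance use the children's leaf sets. Average and centroid linkage and the Wasserstein distance use their empirical measures. WPGMA and median linkage are the average and centroid formulas with $\nu_{\tau_A},\nu_{\tau_B}$ in place of those measures. The sum-of-diameters cost per leaf is $2-1/|\tau|$ times the mean diameter of the rooted subtrees. Item 4 minimizes a continuous function of $(x,y,\mu_X)$ over the two leaf sets. ∎

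### Proof of Thm. 7

**Upper bound.** Set $\eta=\varepsilon/7$. Triangulate $Q$ with simplices of diameter at most $\eta$ and $M=O(\eta^{-p})$ vertices. Let $\chi_g$ be the PL hat function of the vertex $g$. For a cluster $A$ with empirical measure $\mu_A$, put

$$t(A)=\Big(\int\chi_g\,d\mu_A,\ \operatorname{dist}(g,A)\Big)_g\in[0,2]^{2M}.$$

Suppose $\|t(A)-t(A')\|_\infty<\eta/M$. Moving each measure to the vertices according to the hat functions costs at most $\eta$. The resulting measures are within total variation $\eta/2$, and $Q$ has diameter $2$. So $W_1(\mu_A,\mu_{A'})\le3\eta$. Each point of either cluster is within $\eta$ of a vertex, and that vertex is within $2\eta$ of the other cluster. So the Hausdorff distance is also at most $3\eta$.

By (5), a Lipschitz score is therefore within $6\eta$ of $\Phi(t(A),t(B))$ for some continuous $\Phi$. The count $|A|$, the sums $\sum_{x\in A}\chi_g(x)$, and the distances $\operatorname{dist}(g,A)$ form a PL recursion of dimension $2M+1$. Apply (3), approximate $\Phi$ by a PL function, and average over the two orders of $A,B$. This gives one further coordinate within $7\eta$ of the score. By (2), $d=4M+4$ suffices.

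**Lower bound.** Let $\ell=\lfloor1/(11p\varepsilon)\rfloor$, and take $\varepsilon$ small enough that $\ell\ge2$. Now set $\eta=1/(2\ell)$ and $M=\ell^p$. Let $g_1,\dots,g_M$ be the centers of the $M$ congruent subcubes of $Q$, which are at least $4\eta$ apart. For $a\in[-1,1]^M$, define

$$A(a)=\{g_j+\eta a_je_1:\ j\le M\},\qquad f_j(A)=\min\{2\eta,\ \operatorname{dist}(g_j+\eta e_1,A)\}.$$

Each $f_j$ is 1-Lipschitz for the Hausdorff distance, and $f_j(A(a))=\eta(1-a_j)$.

Let $q_0=(1,\dots,1)$ and $q_i=q_0-e_i/2$ for $1\le i\le p$. Identify each $j\le M$ with a vector $k\in\{1,\dots,\ell\}^p$. Let $B_j$ contain $k_i$ copies of $q_i$ and $p\ell-\sum_ik_i$ copies of $q_0$. Its mean is $m_j=q_0-k/(2p\ell)$, and these means are at least $\eta/p$ apart. Define

$$\theta_j(B)=\max\Big\{0,\ 1-\frac{2p}{\eta}\|\operatorname{mean}(B)-m_j\|_\infty\Big\},\qquad s_0(A,B)=\max_j\theta_j(B)f_j(A).$$

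The function $s_0$ is 1-Lipschitz in the profile of $A$ and $4p$-Lipschitz in that of $B$. Hence

$$s(A,B)=\frac{s_0(A,B)+s_0(B,A)}{5p}$$

is a Lipschitz score. The mean of $A(a)$ has norm at most $1/4$, while every coordinate of each $m_j$ is at least $1/2$. So $\theta_j(A(a))=0$ for all $j$. Also $\theta_i(B_j)$ equals $1$ for $i=j$ and $0$ otherwise. It follows that

$$s(A(a),B_j)=\frac{\eta(1-a_j)}{5p}.$$

On the input consisting of $A(a)$ and $B_j$, build $A(a)$ first and then $B_j$, using fixed merge sequences. The score of a pointwise model depends on $a$ only through

$$\Psi(a)=\big(\psi_{A(a),\{q_i\}}\big)_{0\le i\le p}\in\mathbb R^{(p+1)d}.$$

This map is continuous and does not depend on $j$. If $(p+1)d<M$, Borsuk–Ulam gives $a$ with $\|a\|_\infty=1$ and $\Psi(a)=\Psi(-a)$. Choose $j$ with $|a_j|=1$. The two model scores agree, while the two targets differ by $2\eta/(5p)$. One error is therefore at least $1/(10p\ell)>\varepsilon$. Thus $d\ge\ell^p/(p+1)=\Omega(\varepsilon^{-p})$. ∎
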